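# Output Feedback Control of Inhomogeneous Parabolic PDEs using Weighted SOS: Guaranteed Feasibility and Degree Bounds of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar parabolic PDEs on an interval with polynomial coefficients, Dirichlet actuation and a collocated Neumann measurement. Gahlawat and Peet gave Sum-of-Squares (SOS) conditions that yield an observer-based controller with finite $L_2$ gain, and conjectured that they are feasible at high enough degree. We show that, as printed, the conditions are infeasible at every degree for the unstable heat equation. We then enlarge the SOS cone, chiefly by admitting the weight $x(1-x)$, and prove feasibility for every plant in the class. For fixed coefficients, an added reaction term $\lambda\ge0$ and a decay parameter $\delta>0$, the least feasible degree has exact order $\sqrt{\lambda+\delta}$ as $\lambda+\delta\to\infty$. For $\delta=1$ and large $\lambda$, the method achieves a gain $\exp(O(\sqrt\lambda))$, and no controller improves the order of this exponent.

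## I. INTRODUCTION

Parabolic PDEs describe diffusion combined with transport and reaction, and a strong reaction makes them unstable. We study such an equation when one boundary value can be actuated and one boundary derivative can be measured. The aim is to compute, by Semidefinite Programming (SDP), an output feedback controller with finite $L_2$ gain, and to know beforehand how the size of the SDP must grow with the instability.

Our starting point is the method of Gahlawat and Peet [1]. It uses quadratic forms
$$\int_0^1M(x)z(x)^2dx+\int_0^1\!\!\int_0^1z(x)K(x,\xi)z(\xi)\,d\xi\,dx,$$
where $M$ is a polynomial and $K$ is a polynomial on each side of the diagonal. The main theorem of [1] states that if certain SOS conditions hold, then the closed loop has some finite gain. Feasibility at high degree and the necessity of the kernel $K$ are left as conjectures. The journal paper [2] also supports feasibility by numerical evidence.

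We improve that theorem in three ways.

- a) With a larger cone, the conditions are always feasible, so the theorem becomes unconditional.
- b) For fixed coefficients, we determine the required degree up to a constant factor. The lower bound applies to every polynomial semi-separable Lyapunov operator, however its positivity is certified.
- c) We give an explicit gain bound whose logarithm has the optimal order in the reaction coefficient.

We also prove that the cone of [1] must be enlarged, and that kernels are necessary when the reaction is large.

Stabilizing controllers for these plants are known from backstepping [3]. Modal designs lead to matrix inequalities that are feasible at sufficiently large order [4], [5], and a recent Galerkin design [6] has a guarantee of the same type. The method of [1] grew into the partial integral framework [7], [8], whose SDP tests are sufficient conditions and where the weight $x(1-x)$ is standard. For time-delay systems, converse results are given in [9] and, with an order estimate, in [10]. The scale $e^{C\sqrt\lambda}$ is familiar from rapid stabilization [11]. We know of no earlier feasibility theorem or degree bound for the synthesis conditions of [1].

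Our proofs borrow the splitting into slow and fast modes [12], the bounded-element argument of noncommutative Positivstellensätze [13], and interpolation at the eigenvalues as in the moment method [14]. Analytic sums of squares are used for degree bounds in commutative polynomial optimization in [15].

Sections II and III fix the notation and the problem. Section IV gives a quantitative positivity test, and Section V states the synthesis conditions. Section VI proves the main result, Theorem 2. Section VII returns to the conjectures of [1].

## II. NOTATION

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2=L_2(0,1)$, and $H^k$, $H^k_0$ for the Sobolev spaces. Functions are identified with multiplication operators. The symbol $X=\{X_0,X_1,X_2\}$ denotes
$$(Xz)(x)=X_0(x)z(x)+\int_0^xX_1(x,\xi)z(\xi)d\xi+\int_x^1X_2(x,\xi)z(\xi)d\xi .$$
The parameters $X_i$ will be analytic on $[0,1]$ or $[0,1]^2$, so they are determined by $X$. Let $|X|$ be the largest of their supremum norms on these sets. We say $\deg X\le n$ if they are real polynomials of total degree at most $n$.

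The product $XY$ has multiplier $X_0Y_0$ and lower kernel
$$X_0(x)Y_1(x,\xi)+X_1(x,\xi)Y_0(\xi)+\int_0^\xi X_1Y_2\,d\eta+\int_\xi^xX_1Y_1\,d\eta+\int_x^1X_2Y_1\,d\eta,\tag{1}$$
where the integrands are $X_i(x,\eta)Y_j(\eta,\xi)$. The upper kernel is similar. Hence $\deg XY\le\deg X+\deg Y+1$ and $|XY|\le5|X||Y|$.

## III. PROBLEM STATEMENT

Let $A=a\partial_x^2+b\partial_x+c$, where $a,b,c$ are polynomials and $a\ge\alpha>0$ on $[0,1]$. The plant is
$$w_t=(A+\lambda)w+f,\qquad w_x(0,t)=0,\qquad w(1,t)=u(t),\qquad y(t)=w_x(1,t).\tag{2}$$
The case $\lambda=0$ is the general plant of [1]. The parameter $\lambda\ge0$ lets us follow increasing instability. With $\hat y=\hat w_x(1,t)$, the controller is
$$\hat w_t=(A+\lambda)\hat w+O_1(x)(\hat y-y),\quad \hat w_x(0,t)=0,\quad \hat w(1,t)=u+O_2(\hat y-y),\quad u=F\hat w.\tag{3}$$
We seek $F,O_1,O_2$ such that the loop is exponentially stable and, from zero initial data,
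$$\|w\|_{L_2(0,\infty;L_2)}\le\gamma\|f\|_{L_2(0,\infty;L_2)}.$$

Throughout, $\delta>0$ is a decay parameter and $\mu=\lambda+\delta$. The letter $C$ denotes positive constants that depend only on $a,b,c,\alpha$ and may change from line to line.

## IV. POSITIVE OPERATORS ON $L_2(0,1)$

Let $g(x)=x(1-x)$. Using finite sums, define
$$\mathcal C_d=\Big\{\sum_iG_i^*G_i+\sum_jH_j^*gH_j:\ \deg G_i,\deg H_j\le d\Big\}.$$
Let $\Sigma_d$ be the subcone with all $H_j=0$, which is the cone underlying [1].

Elements of $\mathcal C_d$ are positive semidefinite, and their multipliers are nonnegative on $[0,1]$. Expanding in monomials shows that membership is an SDP constraint with two Gram matrices of order $(d+1)(d+3)$. If $\deg G\le n$, then $G^*\mathcal C_dG\subset\mathcal C_{d+n+1}$.

The next theorem turns approximate SOS representations into exact ones, with losses that are only polynomial in the degree.

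**Theorem 1.** *There is an absolute constant $c_1$ such that the following hold for all $n\ge1$.*

1. *If $\deg X\le n$ and $B\ge c_1n^2|X|$, then $B^2I-X^*X\in\mathcal C_{c_1n}$. If also $X=X^*$, then $BI+X\in\mathcal C_{c_1n}$.*
2. *Let $G_j,Y_j$, $1\le j\le k$, have degree at most $n$. If $|Y_j|\le B$ and $|I-\sum Y_jG_j|\le(c_1kn^2)^{-1}$, then*
$$\sum G_j^*G_j-(c_1kn^2B)^{-2}I\in\mathcal C_{c_1n}.$$

*Proof.* Write $X\preceq Y$ if $Y-X\in\mathcal C_{O(n)}$, with an absolute implied constant. Call $X$ a contraction if $\deg X=O(n)$ and $X^*X\preceq I$. Products of two contractions and convex combinations of contractions are contractions, because
$$I-(XY)^*XY=(I-Y^*Y)+Y^*(I-X^*X)Y$$
and, for a convex combination $Z=\sum t_iZ_i$,
$$\sum t_iZ_i^*Z_i-Z^*Z=\tfrac12\sum t_it_j(Z_i-Z_j)^*(Z_i-Z_j).\tag{4}$$

The shifted Chebyshev polynomials $e_i(x)=T_i(2x-1)$, $i\le n$, are contractions, since $1-e_i^2=4g\,U_{i-1}(2x-1)^2$. Let $(Jz)(x)=\int_0^xz$. Expanding the first square below and integrating by parts gives
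$$\|z\|^2-\tfrac14\|Jz\|^2=\big\|z-\tfrac{1-x}2Jz\big\|^2+\tfrac14\|xJz\|^2+\tfrac12\langle Jz,gJz\rangle .$$
So $J/2$ is a contraction. By the reflection $x\mapsto1-x$, so is $J^*/2$.

Expand the parameters of $X$ in Chebyshev polynomials. Each coefficient has modulus at most $4|X|$. Thus $X$ is a linear combination of the contractions $e_i$, $e_i(J/2)e_j$ and $e_i(J^*/2)e_j$, and the moduli of the coefficients sum to at most $72n^2|X|$. For positive $B\ge72n^2|X|$, the operator $Z=X/B$ is therefore a contraction. If $Z=Z^*$, then $2(I+Z)=(I+Z)^2+(I-Z^2)$. This proves part 1.

For part 2, put $E=I-\sum Y_jG_j$, so that $\deg E\le3n$. By (4) and the bound just proved,
$$I\preceq(k+1)\Big(E^*E+\sum G_j^*Y_j^*Y_jG_j\Big)\preceq(k+1)\Big((648n^2|E|)^2I+(72n^2B)^2\sum G_j^*G_j\Big).$$
For large $c_1$, the coefficient of $I$ on the right is at most $1/2$, and the claim follows. ∎

## V. PRELIMINARY INEQUALITIES

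Let $P=M+K$ be self-adjoint, with multiplier $M$ and integral part $K=\{0,K_1,K_2\}$. Then $K_2(x,\xi)=K_1(\xi,x)$, so the kernel is continuous and $K$ maps $L_2$ boundedly into $H^2$. For $D=a\partial_x^2+b_D\partial_x+c_D$ we have
$$DK=\{a(K_{1,x}-K_{2,x})|_{\xi=x},\ D_xK_1,\ D_xK_2\}.$$
Define
$$\mathcal T_D(P)=aM''+b_DM'+(a''-b_D'+2c_D)M+DK+(DK)^*.$$
Let $A^\dagger v=(av)''-(bv)'+cv$ and $h_0=(b(0)-a'(0))/a(0)$.

**Definition 1.** For $\epsilon>0$, set $\kappa=\pi^2\alpha\epsilon/2$. Given a pair $(D,h)$, consider the conditions
$$P-\epsilon I\in\mathcal C_d,\tag{C1}$$
$$\kappa I-\mathcal T_D(P)-2\mu P\in\mathcal C_d,\tag{C2}$$
$$a(0)\big(M'(0)-h_0M(0)\big)\le\kappa,\tag{C3}$$
$$a(0)\big(K_{2,x}(0,\xi)-hK_2(0,\xi)\big)=-\kappa\quad\text{for all }\xi.\tag{C4}$$
A *certificate of degree $d$* is a triple $(P,S,\epsilon)$ such that $P=M+K$ satisfies these conditions for $(A,0)$, and $S=N+K^S$ satisfies them for $(A^\dagger,h_0)$.

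These are the hypotheses of [1, Theorem 2] with two relaxations. The cone $\Sigma_d$ is replaced by $\mathcal C_d$. Strict positivity is imposed by subtracting $\epsilon I$ from the operator, as in [2], instead of from a block of its Gram matrix. Conditions (C3) and (C4) are called $T_3,Q_3\le0$ and $T_4=Q_4=0$ in [1]. We read the term $a(0)M(0)$ in $T_3$ as $a(0)M'(0)$, in agreement with the appendix of [1].

The following lemma restates the two basic inequalities of [1]. A short proof is in the Appendix.

**Lemma 1.** *Given a certificate, put $\tau_P=(aM'+(b-a')M)(1)$ and $\tau_S=(bN-(aN)')(1)$. If $z\in H^2$ and $(Pz)'(0)=0$, then*
$$2\langle APz,z\rangle\le-2\mu\langle Pz,z\rangle+\tau_Pz(1)^2+2a(1)M(1)z(1)z'(1).\tag{5}$$
*If $e\in H^2$, $e'(0)=0$ and $v=K^Se$, then*
$$2\langle Ae,Se\rangle\le-2\mu\langle Se,e\rangle+\tau_Se(1)^2+2a(1)e'(1)(Ne+v)(1)-2e(1)\big((av)'-bv\big)(1).\tag{6}$$

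## VI. OUTPUT FEEDBACK CONTROLLER SYNTHESIS

We first extract a controller from a certificate. We then construct certificates, starting with analytic kernels and passing to polynomial ones. Finally, we prove matching lower bounds.

### A. Controller and Observer Design

We use gains of the form introduced in [1]. Let $r=(1+|\tau_P|+|\tau_S|)/(2\alpha\epsilon)$ and, with $z=P^{-1}\hat w$, set
$$F\hat w=(Kz)(1)-M(1)z'(1)/r,\qquad O_1=S^{-1}R,\qquad O_2=-1/r.\tag{7}$$
Here $R$ is the polynomial determined by
$$\langle R,e\rangle=-a(1)v(1)-r^{-1}\big((av)'-bv\big)(1),\qquad v=K^Se .$$
Since $z=(\hat w-Kz)/M$, the operator $P$ is an isomorphism of $H^2$. Hence $F$ is bounded on $H^2$.

**Lemma 2.** *For any certificate, the closed loop (2), (3), (7) generates an analytic semigroup on $L_2\times L_2$ whose norm is $O(e^{-\delta t/2})$. Its $L_2$ gain is at most*
$$\gamma=\delta^{-1}\sqrt{\|S\|\big(\vartheta\|P\|+\epsilon^{-1}\big)},\qquad \vartheta=r^2\Big(a(1)^2+\frac{\|O_1\|^2}{\epsilon\delta}\Big).\tag{8}$$

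*Proof.* In the variables $z$ and $e=\hat w-w$, the loop is
$$Pz_t=(A+\lambda)Pz-rO_1e(1),\qquad (Pz)_x(0)=0,\qquad z_x(1)=-rz(1)+re(1)/M(1),$$
$$e_t=(A+\lambda)e-rO_1e(1)-f,\qquad e_x(0)=0,\qquad e_x(1)=-re(1).$$
Give $L_2\times L_2$ the inner product $\langle Pz,\zeta\rangle+\langle e,\eta\rangle$. Test with $(\zeta,\eta)\in H^1\times H^1$, integrate the terms $a(Mz)''$ and $ae''$ by parts, and insert the boundary conditions.

The resulting form has principal part $\int aMz'\zeta'+\int ae'\eta'$. Every other term contains at most one derivative, or is a product of point values and $L_2$-bounded functionals. The form is therefore bounded on $H^1\times H^1$ and satisfies Gårding's inequality, so it generates an analytic semigroup. Unforced solutions are classical for $t>0$. Forced solutions with zero data lie in $H^1_{loc}(L_2)\cap L_{2,loc}(H^2)$, because analytic semigroups on Hilbert space have maximal $L_2$ regularity [16]. This justifies the differentiations below.

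Let $V_o=\langle Pz,z\rangle$ and $V_e=\langle Se,e\rangle$. By (5), the choice of $r$ and Young's inequality,
$$\dot V_o\le-2\delta V_o-z(1)^2+2a(1)rz(1)e(1)-2re(1)\langle O_1,z\rangle\le-\delta V_o+\vartheta e(1)^2 .$$
The choice of $R$ cancels the terms of (6) that contain $v$. Hence
$$\dot V_e\le-2\delta V_e-e(1)^2-2\langle f,Se\rangle\le-\delta V_e-e(1)^2+\delta^{-1}\|S\|\|f\|^2 .$$
Thus $V=V_o+\vartheta V_e$ satisfies $\dot V\le-\delta V+\vartheta\delta^{-1}\|S\|\|f\|^2$, which gives the decay. Since $w=Pz-e$, we have $\|w\|^2\le(\|P\|+(\vartheta\epsilon)^{-1})V$. Integration in time gives (8). ∎

### B. An Analytic Lyapunov Operator

Let $(D,h)$ be either pair in Definition 1, and put $\rho=a^{-1}\exp\int_0^xb_D/a$. Then $L=\rho^{1/2}D\rho^{-1/2}$ has the form $Lv=(av')'+qv$ with $q$ analytic. The condition $v'(0)=hv(0)$ transforms into a Robin condition, which we call the *left condition*.

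Let $L_0$ be the self-adjoint realization of $L$ with the left condition and $v(1)=0$. It has simple eigenvalues $s_1>s_2>\cdots$ and orthonormal eigenfunctions $\phi_i$. The classical Sturm–Liouville asymptotics
$$-s_i=\pi^2(i-\tfrac12)^2\Big(\int_0^1a^{-1/2}\Big)^{-2}+O(1)$$
imply
$$i/C\le s_i-s_{i+1}\le Ci.\tag{9}$$

Put $\sigma=1+\max(s_1,0)$. Let $p$ solve $Lp=\sigma p$ with the left condition and $p(0)=1$. Since $\sigma>s_1$, we have $p>0$ on $[0,1]$.

Let $\Omega\subset\mathbb C$ be the interior of an ellipse with foci $0$ and $1$. Choose it so thin that $a^{\pm1/2},\rho^{\pm1/2},q,p^{\pm1}$ are holomorphic near $\overline\Omega$ for both pairs $(D,h)$. It does not depend on $\mu$.

For $\mu\ge1$, call a function *tame* if it is holomorphic on $\Omega$ or $\Omega^2$ and bounded there by $e^{C\sqrt\mu}$. Call an operator tame if its parameters are tame. Tameness is preserved by adjoints and by sums of at most $C\mu$ terms. By (1) and the convexity of $\Omega$, it is also preserved by products of two factors.

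**Lemma 3.** *For $\mu\ge1$, there are real tame operators $K=K^*=\{0,K_1,K_2\}$ and $H_j,G_j,Y_j$, $0\le j\le\nu\le C\sqrt\mu$, such that $K_{2,x}(0,\xi)=hK_2(0,\xi)$ and*
$$K=\sum H_j^*H_j,\qquad-\mathcal T_D(K)-2\mu K=\sum G_j^*G_j,\qquad\sum Y_jG_j=I.\tag{10}$$

*Proof.* It suffices to prove this for $L$ and the left condition. The operators for $(D,h)$ are then $\rho^{-1/2}K\rho^{-1/2}$, $H_j\rho^{-1/2}$, $G_j\rho^{-1/2}$ and $\rho^{1/2}Y_j$.

*Step 1: tame solutions.* Let $Lv=sv$ with $|s|\le C\mu$. Gronwall's inequality for $(\sqrt\mu\,v,\,av')$ along segments starting at $1$ gives
$$\sup_\Omega|v|\le e^{C\sqrt\mu}\big(|v(1)|+|v'(1)|\big).\tag{11}$$
Also $|v(1)|+|v'(1)|\le C\|v\|_{H^2}\le C\mu\|v\|$. Hence, if $|s_i|\le C\mu$, then $\phi_i$ is tame, and $\beta_i=a(1)\phi_i'(1)$ satisfies $|\beta_i|\ge e^{-C\sqrt\mu}$.

Suppose in addition that $s$ has distance at least $1$ from the spectrum of $L_0$. The function
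$$\psi_s=x^2+(s-L_0)^{-1}(L-s)x^2$$
solves $L\psi_s=s\psi_s$, with the left condition and $\psi_s(1)=1$. Since $\|\psi_s\|\le C\mu$, it is tame. So is the solution $v_s$ with $v_s(1)=0$ and $v_s'(1)=1$. The resolvent $(s-L_0)^{-1}$ has kernel
$$-\psi_s(\min(x,\xi))\,v_s(\max(x,\xi))/a(1),$$
so it is tame, uniformly in such $s$.

*Step 2: fast modes.* Take the least $\nu\ge1$ such that $s_i-s_{i+1}\ge2$ for all $i\ge\nu$ and
$$\Lambda:=-(s_\nu+s_{\nu+1})/2\ge4(\mu+\sigma).$$
By (9), $\nu\le C\sqrt\mu$ and $\Lambda\le C\mu$. The circle $|s|=\Lambda$ encloses exactly $s_1,\dots,s_\nu$ and has distance at least $1$ from the spectrum. Let $\Pi$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_\nu$.

For $|s|\ge\Lambda$, the quotient $(s+\mu)/(s-\sigma)$ lies within $1/3$ of $1$. Let $\chi(s)$ be its principal square root. Evaluating on each $\phi_i$ by residues shows that
$$\Phi_\pm:=\chi^{\pm1}(L_0)(I-\Pi)=I-\frac1{2\pi \mathrm i}\oint_{|s|=\Lambda}\chi(s)^{\pm1}(s-L_0)^{-1}ds .$$
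Thus $\Phi_\pm$ are real, self-adjoint and tame, and $\Phi_-\Phi_+=I-\Pi$.

The kernel of $(\sigma-L_0)^{-1}$ is $p(x)p(\xi)\int_{\max(x,\xi)}^1(ap^2)^{-1}$. Hence
$$(\sigma-L_0)^{-1}=W^*W,\qquad W=a^{-1/2}p^{-1}Jp .$$

*Step 3: the operator $K$.* For $1\le j\le\nu$, let $t_j=(s_{\nu+j}+s_{\nu+j+1})/2$. Then $1\le-t_j-\mu\le C\mu$, and Step 1 applies to $s=t_j$. Let $H_jz$ be the constant function $\langle\psi_{t_j},z\rangle$, and put $H_0=W(I-\Pi)$. Define
$$K=\sum_{j=0}^\nu H_j^*H_j=(\sigma-L_0)^{-1}(I-\Pi)+\sum_{j=1}^\nu\psi_{t_j}\langle\psi_{t_j},\cdot\rangle .$$
Every function in the range of $K$ satisfies the left condition, which gives the boundary identity for $K_2$. No condition is required at $x=1$. Since $L\phi_i=s_i\phi_i$ and $L\psi_{t_j}=t_j\psi_{t_j}$,
$$-LK-(LK)^*-2\mu K=2\Phi_+^2+2\sum_{j=1}^\nu(-t_j-\mu)H_j^*H_j .$$
We take $G_0=\sqrt2\,\Phi_+$ and $G_j=\sqrt{2(-t_j-\mu)}\,H_j$ for $j\ge1$.

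*Step 4: a left inverse.* Green's formula gives $\langle\psi_{t_j},\phi_i\rangle=\beta_i/(s_i-t_j)$. By Cauchy's determinant formula, the matrix $(1/(s_i-t_j))_{i,j\le\nu}$ is invertible, and the entries of its inverse have moduli
$$\frac{\prod_k|s_i-t_k|\ \prod_k|s_k-t_j|}{|s_i-t_j|\ \prod_{k\ne i}|s_i-s_k|\ \prod_{k\ne j}|t_j-t_k|}.$$
The numerator is at most $(C\nu^2)^{2\nu}$, and $|s_i-t_j|\ge1$. By (9),
$$|s_i-s_k|\ge k|i-k|/C,\qquad|t_j-t_k|\ge\nu|j-k|/C .$$
Since $\prod_{k\ne i}|i-k|\ge2^{1-\nu}(\nu-1)!$, each product in the denominator is at least $C^{-\nu}\nu^{2\nu}$. The entries are therefore at most $C^\nu$. Consequently the inverse $\Gamma$ of $(\langle\psi_{t_j},\phi_i\rangle)_{j,i}$ has entries bounded by $e^{C\sqrt\mu}$.

For $j\ge1$, define the tame operators
$$Y_jz=\big(2(-t_j-\mu)\big)^{-1/2}\Big(\int_0^1z\Big)\sum_i\Gamma_{ij}\phi_i .$$
Then $\Theta=\sum_{j\ge1}Y_jG_j$ satisfies $\Theta\Pi=\Pi$, so $I-\Theta=(I-\Theta)\Phi_-\Phi_+$. Taking $Y_0=(I-\Theta)\Phi_-/\sqrt2$ completes (10). ∎

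### C. Polynomial Certificates

**Lemma 4.** *For $\mu\ge1$, there is a certificate of degree at most $C\sqrt\mu$. For this certificate, $\epsilon\le1$, and $\epsilon^{-1}$ and the $C^2$ norms of the parameters of $P$ and $S$ are at most $e^{C\sqrt\mu}$.*

*Proof.* We apply the same construction to both pairs $(D,h)$.

By Bernstein's estimate, the Chebyshev coefficient of index $(i,j)$ of a tame function is at most $e^{C\sqrt\mu}\varrho^{-i-j}$ in modulus, where $\varrho>1$ depends only on $\Omega$. Derivatives of fixed order of Chebyshev polynomials grow polynomially in the index. Fix $\theta\in(1/\varrho,1)$. Truncation at total degree $n$ then has $C^3$ error at most $e^{C\sqrt\mu}\theta^n$ on $[0,1]$ or $[0,1]^2$.

Denote the truncations of the objects in Lemma 3 by tildes, and set
$$\omega=\theta^{n/4},\qquad\epsilon=\theta^{n/2}.$$
Correct the truncated kernel by
$$\hat K_1(x,\xi)=\tilde K_1(x,\xi)-\xi\Big(\tilde K_{1,\xi}(x,0)-h\tilde K_1(x,0)+\frac\kappa{a(0)}\Big),\qquad\hat K_2(x,\xi)=\hat K_1(\xi,x).$$
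Since $K_{1,\xi}(x,0)=hK_1(x,0)$, we have $\|\hat K_1-K_1\|_{C^2}\le e^{C\sqrt\mu}\epsilon$. Put
$$P=\omega\big(1+(1+h_0x)^2\big)+\hat K .$$
Then (C4) holds exactly. Also $M'(0)=h_0M(0)$, which gives (C3).

By (10),
$$P-\epsilon I=\omega(1+h_0x)^2+\sum\tilde H_j^*\tilde H_j+(\omega-\epsilon)I+E_1,$$
$$\kappa I-\mathcal T_D(P)-2\mu P=\kappa I+\sum\tilde G_j^*\tilde G_j+E_2 .$$
Here $E_1,E_2$ are self-adjoint of degree at most $Cn$, and
$$|E_1|\le e^{C\sqrt\mu}\epsilon,\qquad|E_2|\le e^{C\sqrt\mu}\omega,\qquad\Big|I-\sum\tilde Y_j\tilde G_j\Big|\le e^{C\sqrt\mu}\theta^n .$$

We apply Theorem 1 three times.

- If $\omega-\epsilon\ge Cn^2|E_1|$, part 1 gives (C1) with $d=Cn$.
- If $n^2e^{C\sqrt\mu}\theta^n\le1$, part 2 gives $\sum\tilde G_j^*\tilde G_j-\eta I\in\mathcal C_{Cn}$ with $\eta=n^{-4}e^{-C\sqrt\mu}$.
- If also $\eta\ge Cn^2|E_2|$, part 1 gives (C2) with $d=Cn$.

None of the constants depends on $n$. All three requirements follow from a single inequality $n^6e^{C\sqrt\mu}\theta^{n/4}\le1$. It holds for $n=\lceil C'\sqrt\mu\rceil$ with $C'$ large enough. We use the same $n$, and hence the same $\epsilon$, for $P$ and $S$. The stated bounds follow. ∎

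### D. Lower Bounds

By (6), the operator $S$ of any certificate satisfies
$$\langle Az,Sz\rangle\le-\mu\langle z,Sz\rangle\qquad\text{for all }z\in H_0^2.\tag{12}$$
This inequality involves neither the cone nor the boundary conditions of the plant.

**Lemma 5.** *Let $S\ne0$ be self-adjoint and positive semidefinite, with $\deg S<n$. If (12) holds, then $\mu\le Cn^2$.*

*Proof.* Put $\|z\|_S=\langle z,Sz\rangle^{1/2}$. By (12) and Cauchy–Schwarz, $\mu\|z\|_S\le\|Az\|_S$ on $H_0^2$. Iteration gives
$$\|z\|_S\le\mu^{-n}\|S\|^{1/2}\|A^nz\|,\qquad z\in H_0^{2n}.$$

Let $\zeta_-=(x(\frac12-x))^{2n}$ on $[0,\frac12]$ and $\zeta_+=((x-\frac12)(1-x))^{2n}$ on $[\frac12,1]$, both extended by zero. The test functions $x^i\zeta_\pm$, $0\le i<n$, lie in $H^{2n}_0$.

Write $|Q|_1$ for the sum of the moduli of the coefficients of a polynomial $Q$. On its support, each test function is a polynomial with $|\cdot|_1\le C^n$. During $n$ applications of $A$, its degree stays below $Cn$, so each application multiplies $|\cdot|_1$ by at most $Cn^2$. Hence any two test functions $z,\tilde z$ satisfy
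$$|\langle z,S\tilde z\rangle|\le\eta_n\|S\|,\qquad\eta_n=(Cn^2/\mu)^{2n}.\tag{13}$$

On a fixed interval or rectangle, a polynomial $Q$ of degree less than $n$ satisfies $|Q|_1^2\le C^n\int Q^2$. This follows by expanding in Legendre polynomials. Also $\zeta_\pm\ge C^{-n}$ on the middle half of its support. Write $S=\{N,S_1,S_2\}$ and $S_1=\sum k_{ij}x^i\xi^j$. Then
$$C^{-n}|S_1|_1^2\le\iint S_1^2\,\zeta_+(x)\zeta_-(\xi)\,d\xi\,dx=\sum k_{ij}\langle x^i\zeta_+,S(x^j\zeta_-)\rangle\le|S_1|_1\eta_n\|S\| .$$
The integral part of $S$ has norm at most $|S_1|_1$, and the test functions have norm at most $1$. Expanding one factor $N$ in monomials therefore gives
$$C^{-n}|N|_1^2\le\int N^2\zeta_+^2\le|N|_1\big(\eta_n\|S\|+|S_1|_1\big).$$
Combining the two bounds,
$$\|S\|\le|N|_1+|S_1|_1\le(Cn^2/\mu)^{2n}\|S\| .$$
Since $S\neq0$, we obtain $\mu\le Cn^2$. ∎

The bound on the gain is the classical interpolation argument at the unstable poles.

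**Lemma 6.** *For $\lambda\ge C$, there is a disturbance $f\ne0$ with the following property. Whatever the input $u$, every solution $w\in H^1_{loc}(L_2)\cap L_{2,loc}(H^2)$ of (2) with zero initial data satisfies*
$$\|w\|_{L_2(0,\infty;L_2)}\ge e^{\sqrt\lambda/C}\|f\|_{L_2(0,\infty;L_2)}.$$

*Proof.* Use the notation of Subsection B for $(A,0)$. Take $f=e^{-t}\rho^{-1/2}\phi_1$. We may assume $w\in L_2(0,\infty;L_2)$. Put $\ell_i=\lambda+s_i$, $w_i=\langle\rho^{1/2}w,\phi_i\rangle$ and $f_i=\langle\rho^{1/2}f,\phi_i\rangle$. Green's formula gives
$$\dot w_i=\ell_iw_i+f_i-\beta_i\rho(1)^{1/2}u .$$
Eliminate $u$ and take Laplace transforms $W_i,F_i$. For $\operatorname{Re}s>0$, the quantity $((s-\ell_i)W_i-F_i)/\beta_i$ is independent of $i$. It follows that $W_2(\ell_i)=0$ whenever $i\ge3$ and $\ell_i>0$, and that $|W_2(\ell_1)|\ge1/(C\lambda)$.

By (9), at least $\sqrt\lambda/C$ indices $i\ge3$ satisfy $\ell_i\ge\ell_1/2$. Each corresponding Blaschke factor $(s-\ell_i)/(s+\ell_i)$ is at most $1/3$ at $s=\ell_1$. Dividing $W_2$ by these factors preserves its Hardy space norm, so
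$$|W_2(\ell_1)|\le3^{-\sqrt\lambda/C}(2\ell_1)^{-1/2}\|w_2\|_{L_2(0,\infty)} .$$
This proves the claim for large $\lambda$. ∎

### E. Output Feedback Based Control

**Theorem 2.** *Let $a,b,c$ be polynomials with $a\ge\alpha>0$ on $[0,1]$. There is $C=C(a,b,c,\alpha)$ such that the following hold for all $\lambda\ge0$ and $\delta>0$.*

1. *A certificate exists at every degree $d\ge C\sqrt{1+\lambda+\delta}$.*
2. *No certificate exists at any degree $d<C^{-1}\sqrt{\lambda+\delta}-1$.*
3. *Every certificate yields, through (7), a well-posed closed loop with decay rate at least $\delta/2$ and $L_2$ gain at most (8). If $\delta\ge1$, the certificate in part 1 can be chosen so that $\gamma\le e^{C\sqrt{\lambda+\delta}}$.*
4. *If $\lambda\ge C$, no control law for (2), with solutions as in Lemma 6, has $L_2$ gain below $e^{\sqrt\lambda/C}$.*

*Proof.* The cones $\mathcal C_d$ increase with $d$. Since $P,S\in\mathcal C_d$, a certificate for $\mu$ is also one for every smaller $\mu$. Part 1 therefore follows from Lemma 4 applied with $\max(\mu,1)$.

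A certificate of degree $d$ has $\deg S\le2d+1$. Lemma 5 with $n=2d+2$ gives part 2.

The first statement of part 3 is Lemma 2. For the certificate of Lemma 4, each of $\|P\|$, $\|S\|$, $r^{\pm1}$, $\|R\|$ and $\|O_1\|\le\|R\|/\epsilon$ is at most $e^{C\sqrt\mu}$. Substitution in (8) gives the second statement. Part 4 is Lemma 6. ∎

In particular, Gram matrices of order $O(1+\lambda+\delta)$ suffice.

## VII. THE CONJECTURES OF GAHLAWAT AND PEET

The first example of [1] is the heat equation $w_t=w_{xx}+\lambda w+f$, which is unstable for $\lambda>\pi^2/4$. It shows that the weight $g$ cannot be omitted from Theorem 2.

**Theorem 3.** *Let $A=\partial_x^2$ and $\lambda+\delta>\pi^2/4$. With $\Sigma_d$ in place of $\mathcal C_d$, conditions (C1) and (C2) have no solution for any $d$ and any $\epsilon>0$. In particular, the hypotheses of [1, Theorem 2] fail at every degree.*

*Proof.* Suppose that
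$$P-\epsilon I=\sum G_i^*G_i,\qquad\kappa I-\mathcal T_A(P)-2\mu P=\sum H_i^*H_i,$$
with all factors of degree at most $d$. Then $M-\epsilon$ is a sum of squares, so $M>0$ on all of $\mathbb R$.

Put $m=2d+2$. If $\deg X<m$, integration by parts shows that $X\partial^m$ acts on $C_c^\infty(0,1)$ as a differential operator with polynomial coefficients. Thus
$$\mathbf g_i=G_i\partial^m,\qquad\mathbf h_i=H_i\partial^m,\qquad\mathbf p=(-\partial)^mP\partial^m$$
are operators of this kind. For $z\in C_c^\infty(0,1)$, identity (14) of the Appendix reads
$$2\langle z'',Pz\rangle=-2\int Mz'^2+\langle\mathcal T_A(P)z,z\rangle .$$
Let $\mu'=\mu-\pi^2\alpha/4$, which is positive because $\alpha\le1$. Substituting $z=\partial^m\zeta$ gives
$$\mathbf p=\epsilon(-\partial^2)^m+\sum\mathbf g_i^*\mathbf g_i,$$
$$-(\partial^2+\mu')\mathbf p-\mathbf p(\partial^2+\mu')=2(-\partial)^{m+1}M\partial^{m+1}+\sum\mathbf h_i^*\mathbf h_i+\frac\kappa\epsilon\sum\mathbf g_i^*\mathbf g_i .$$
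The coefficients are polynomials, so these identities hold on all of $\mathbb R$. Hence $\mathbf p\ne0$, and both left sides are nonnegative on $C_c^\infty(\mathbb R)$.

Let $k$ be the largest degree of a coefficient of $\mathbf p$. Translate $x\mapsto x+s$, divide by $s^k$, and let $s\to+\infty$. The limit of $\mathbf p$ is a nonzero constant-coefficient operator satisfying the same two inequalities. Its symbol $Q$ is a nonzero polynomial with
$$Q(\omega)\ge0,\qquad(\omega^2-\mu')Q(\omega)\ge0\qquad\text{for all real }\omega .$$
So $Q$ vanishes whenever $\omega^2<\mu'$, a contradiction. ∎

The values in Table I of [1] exceed $\pi^2/4$, so they cannot come from exact solutions of the printed conditions. Solver tolerance or an unprinted weight could account for them. We have not examined the code.

Next, we confirm that kernels are necessary for large $\mu$. We also show that a fixed ratio between the upper and lower bounds on $S$, as in the experiments of [1], limits $\mu$ regardless of the degree.

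**Proposition 1.** *Let $S\ge\epsilon I$, $\epsilon>0$, be a bounded self-adjoint operator satisfying (12). Then $\|S\|/\epsilon\ge C^{-1}e^{\sqrt\mu/C}$. If $S$ is multiplication by a polynomial of any degree, then $\mu\le C$, and $\mu\le\pi^2$ when $A=\partial_x^2$.*

*Proof.* Estimate (13) did not use the degree of $S$. Since $\|\zeta_+\|\ge C^{-n}$, it gives $\|S\|/\epsilon\ge(\mu/(Cn^2))^{2n}$ for every $n\ge1$. Take $n=\lfloor\sqrt{\mu/(eC)}\rfloor$. If this is zero, use $\|S\|\ge\epsilon$.

If $S$ is multiplication by $e^{2\psi}$, put $z=e^{-\psi}\zeta$ with $\zeta\in H_0^2$, and let $\beta=b-a'$. Then (12) becomes
$$\mu\|\zeta\|^2\le\int\Big(a\zeta'^2-\beta\zeta\zeta'+(\beta\psi'-a\psi'^2-c)\zeta^2\Big).$$
Since $\beta\psi'-a\psi'^2\le\beta^2/(4a)$, any fixed $\zeta\ne0$ gives $\mu\le C$. For $A=\partial_x^2$, we get $\mu\le\inf\|\zeta'\|^2/\|\zeta\|^2=\pi^2$. ∎

## VIII. CONCLUSIONS

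With the weighted cone, the SOS synthesis of Gahlawat and Peet succeeds for every plant (2) and every decay parameter. For fixed coefficients and large $\lambda+\delta$, a degree of order $\sqrt{\lambda+\delta}$ is both necessary and sufficient. Without the weight, the conditions already fail for the unstable heat equation.

These results concern exact feasibility, and we have not computed the constants. The gain is optimal only in the order of its logarithm. We do not claim that controllers of the form (3) reach the $H_\infty$ optimum.

## APPENDIX

*Proof of Lemma 1.* Wirtinger's inequality states that $\|z-z(0)\|^2\le(4/\pi^2)\|z'\|^2$. Since $aM\ge\alpha\epsilon$, it gives
$$-2\int aMz'^2\le-\kappa\|z\|^2+2\kappa z(0)\int z-\kappa z(0)^2,$$
and the same holds with $N$ in place of $M$.

For any self-adjoint polynomial operator $P=M+K$ and any $z\in H^2$, integration by parts in $\langle A(Mz),z\rangle$ yields
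$$\begin{aligned}2\langle APz,z\rangle={}&-2\int aMz'^2+\langle\mathcal T_A(P)z,z\rangle+\tau_Pz(1)^2+2a(1)M(1)z(1)z'(1)\\&+\big((aM)'-bM\big)(0)\,z(0)^2-2a(0)z(0)(Mz)'(0).\end{aligned}\tag{14}$$
If $(Pz)'(0)=0$, then (C4) gives $a(0)(Mz)'(0)=\kappa\int z$. By (C3), the second line of (14) is at most $\kappa z(0)^2-2\kappa z(0)\int z$. Wirtinger's bound and (C2) now give (5).

For (6), integration by parts gives
$$2\langle Ae,Ne\rangle=-2\int aNe'^2+\int\big((aN)''-(bN)'+2cN\big)e^2+\Big[2aNee'+\big(bN-(aN)'\big)e^2\Big]_0^1,$$
$$2\langle Ae,v\rangle=2\langle e,A^\dagger v\rangle+2\Big[ae'v-e\big((av)'-bv\big)\Big]_0^1 .$$
The interior terms other than $-2\int aNe'^2$ sum to $\langle\mathcal T_{A^\dagger}(S)e,e\rangle$. By $e'(0)=0$, (C3) and (C4), the terms at $x=0$ are at most $\kappa e(0)^2-2\kappa e(0)\int e$. Wirtinger's bound and (C2) give (6). ∎
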